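# Speed limits of delay-driven hippocampal replay beyond the one-mode approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** During rest, the hippocampus runs through earlier activity sequences in either direction and faster than they were experienced. Reich, Cook, Obermayer and Vilimelis Aceituno model this replay by traveling bumps in a ring neural field with a Heaviside response, a time constant $\tau_r$ and one delay $\tau_d$. In a one-mode approximation, they find that an angular speed $\omega$ is stable when $(\tau_r\omega)^2\le 1/2$. We ask how far other weight kernels can go, and study the spectral stability of single-bump waves in the unreduced field. When half of the ring is active, as in their analysis, the supremum of stable values of $\tau_r|\omega|$ over all kernels is $c_*+\Theta((\tau_r/\tau_d)^2)$ at long delays. Here $c_*=\pi/(2a_*)\approx1.3093$ and $a_*\tanh a_*=1$. An arbitrarily weak constant inhibition removes this limit. Given finitely many moving replay modes, differential Hebbian learning from a suitable stimulus then makes any chosen subset stable and the rest unstable. However, for $\tau_d\ge\tau_r$, stable speeds grow at most logarithmically with the number of Fourier modes of the kernel or the number of intervals in the stimulus.

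## I. Introduction

Hippocampal place cells repeat recent firing sequences in compressed form, including in reverse order [1]. Reverse replay is hard to reconcile with plasticity rules that strengthen only forward connections. Reich *et al.* [2] showed that a transmission delay can resolve this conflict: on a ring, temporally asymmetric learning produces a discrete family of waves traveling in both directions.

Their stability analysis keeps one Fourier mode and takes the neural response to be a square wave that is active on half of the ring. It guarantees stability at every delay when $(\tau_r\omega)^2\le1/2$. Together with simulations, it leads to the prediction that faster replay is less stable. Learned weights have many Fourier modes, however, and these depend on the stimulus. This leaves open whether the loss of stability belongs to the circuit or to the particular weights.

In this study, we answer that question for the spectral stability of single-bump waves. For square waves, the choice of kernel can raise the value $1/2$ to $c_*^2\approx1.7144$, and no further in the limit of long delay (Theorem 1). With weak constant inhibition, the learning rule of [2] can realize any pattern of stability on any finite set of moving modes (Theorem 2). For $\tau_d\ge\tau_r$, fast stable replay of any width requires exponentially fine spatial structure (Theorem 3).

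## II. Neural Field Model and Learning

### A. Neural activity model

We measure time in units of $\tau_r$ and give the ring length $2\pi$. With $d=\tau_d/\tau_r>0$, the firing rate during replay obeys

$$\partial_t r(x,t)=-r(x,t)+\sigma\Big(\int_0^{2\pi}w(x-x')\,r(x',t-d)\,dx'-h\Big).\tag{1}$$

Here $\sigma$ is the Heaviside function, and the kernel $w$ is any real integrable function, with Fourier coefficients $w_n$. The bias $h$ represents a constant external input $-h$. Replay in [2] has $h=0$. Multiplying $w$ and $h$ by the same positive number changes nothing. Throughout, $C$ denotes positive absolute constants.

### B. Learnable weights

A stimulus of period $T$ moves at angular speed $c_s=2\pi\tau_r/T$. Suppose that its profile is positive exactly on a finite union of arcs $S$, and let $S_n$ be the Fourier coefficients of the indicator of $S$. The equilibrium of differential Hebbian learning, Eq. (5) of [2], is a positive multiple of

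$$w^S(x)=\sum_{n\ge1}\frac{n|S_n|^2}{1+n^2c_s^2}\,\sin n(x-c_sd).\tag{2}$$

**Lemma 1.** *Every kernel $\sum_{n\ge1}s_n\sin n(x-c_sd)$ with $s_n\ge0$ and $\sum s_n<\infty$ is a uniform limit of positive multiples of kernels $w^S$.*

*Proof.* It suffices to treat finite sums. Choose $\theta>0$ so small that
$$f(x)=\tfrac12+2\theta\sum_n\sqrt{s_n(1+n^2c_s^2)/n}\,\cos nx$$
takes values in $(0,1)$. Divide the ring into equal cells, and let $S$ contain in each cell an arc whose length is the integral of $f$ over that cell. As the cells shrink, $S_n\to f_n$ for every $n$. By Parseval's identity, the terms of (2) with $n>n_0$ contribute at most $1/(n_0c_s^2)$, whatever $S$ is. Hence $\theta^{-2}w^S$ converges uniformly to the target. ∎

## III. Replay Solutions

Suppose that the active set is $|x-ct|<\alpha$, with $c\ne0$ and $0<\alpha<\pi$. In physical units $c=\tau_r\omega$, and the speed relative to the stimulus is $v=c/c_s$. Put $K(x)=w(x+cd)$ and

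$$G_\lambda(x)=\int_0^\infty e^{-(1+\lambda)s}K(x+cs)\,ds=\sum_n\frac{K_ne^{inx}}{1+\lambda-inc}.\tag{3}$$

The recurrent input at $\xi=x-ct$ is then $U(\xi)=\int_{-\alpha}^{\alpha}G_0(\xi-x')\,dx'$. We call $(c,\alpha)$ a *wave* if

- it solves the threshold equations $U(\pm\alpha)=h$;
- $U>h$ on $(-\alpha,\alpha)$ and $U<h$ outside $[-\alpha,\alpha]$;
- the edge slopes $D_\pm=\mp U'(\pm\alpha)$ are positive.

A *square wave* has $\alpha=\pi/2$. Reflecting the kernel reverses $c$, so statements about all kernels need only be proved for $c>0$.

For $w=\sin(x-c_sd)$, we obtain

$$U(\xi)=\frac{2\sin\alpha}{\sqrt{1+c^2}}\sin(\xi+\vartheta(c)),\qquad \vartheta(c)=(c-c_s)d+\arctan c.\tag{4}$$

The solutions $c_k$ of $\vartheta(c_k)=\pi/2+2\pi k$, $k\in\mathbb Z$, are the replay modes of [2] with zero phase correction.

Stability is described by the usual edge linearization [3, 4]. Displacing the edges $\pm\alpha$ by $b_\pm e^{\lambda t}$ and linearizing the threshold equations gives $D\mathbf b=e^{-\lambda d}\Gamma(\lambda)\mathbf b$, where

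$$\Gamma(\lambda)=\begin{pmatrix}G_\lambda(0)&-G_\lambda(2\alpha)\\-G_\lambda(-2\alpha)&G_\lambda(0)\end{pmatrix},\qquad D=\operatorname{diag}(D_+,D_-).$$

The eigenvalues are the zeros of the Evans function

$$\mathcal E(\lambda)=\det\big(I-e^{-\lambda d}M(\lambda)\big),\qquad M=D^{-1}\Gamma.\tag{5}$$

With $\mathbf 1=(1,1)^\top$, we have $\Gamma(0)\mathbf 1=D\mathbf 1$, so $\mathcal E(0)=0$. A wave is *stable* if this zero is simple and is the only zero with $\operatorname{Re}\lambda\ge0$. It is *unstable* if there is a zero with $\operatorname{Re}\lambda>0$.

The function $e^{-s/2}K(x+cs)$ depends continuously on $(w,c,x)$ in $L^1(0,\infty)$. Hence $\Gamma$ depends continuously on $(w,c,\alpha)$, uniformly on $\operatorname{Re}\lambda\ge-1/2$, and it tends to zero there as $|\lambda|\to\infty$. Appendix A deduces the following.

**Lemma 2.** *A wave with $\mathcal E'(0)\neq0$ persists under small $L^1$ changes of $w$, with $(c,\alpha)$ varying continuously. Stability and instability persist with it.*

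## IV. Replay Stability Analysis

The analysis turns on the frequencies $\Omega_k=2\pi k/d$ and on a weighted response of the two edges. For $\ell=(\ell_+,\ell_-)^\top$, integration by parts in (3) gives

$$B(\lambda):=\ell^\top\big(\Gamma(0)-\Gamma(\lambda)\big)\mathbf 1=\lambda\int_0^\infty e^{-(1+\lambda)s}\big[\ell_-U'(cs-\alpha)-\ell_+U'(cs+\alpha)\big]ds.\tag{6}$$

### A. A sum rule for square waves

Consider a square wave with $c>0$, scaled so that $D_\pm=1$. Define
$$P=\pi/c,\qquad q=e^{-P},\qquad Y(s)=\frac{h-U(\pi/2+cs)}{c},\qquad y(s)=e^{-s}Y'(s).$$
The sum $U(\xi)+U(\xi+\pi)$ is constant, so it equals $2h$. Consequently $Y(s+P)=-Y(s)$. Moreover, $Y(0)=Y(P)=0$, $Y>0$ on $(0,P)$ and $y(0)=1$.

Write $\hat y(\lambda)=\int_0^Pe^{-\lambda s}y(s)\,ds$ and $p(\lambda)=1+qe^{-\lambda P}$. With $\ell=(1/2,1/2)^\top$, Eq. (6) becomes $B=\lambda\hat y/p$. The vector $\mathbf 1$ is an eigenvector of $M(\lambda)$, so $\mathcal E$ has the factor

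$$1-e^{-\lambda d}\big(1-\lambda\hat y/p\big).\tag{7}$$

For $Y'=\cos cs$, setting (7) to zero gives exactly the characteristic equation (28) of [2].

Put $z(s)=y(s)-qy(P-s)$ and $\phi(s)=\int_s^Pz$. At $\lambda=i\Omega$,

$$Q(\Omega):=\frac{|p|^2\operatorname{Re}B}{\Omega^2}=\frac{\operatorname{Re}(\lambda\bar p\hat y)}{\Omega^2}=\int_0^Pz(s)\frac{\sin\Omega s}{\Omega}\,ds=\int_0^P\phi(s)\cos\Omega s\,ds.\tag{8}$$

Since $z$ is absolutely continuous, $Q=O(\Omega^{-2})$. Thus $Q$ lies in the class $\mathcal B_P$ of real, even, integrable functions of exponential type at most $P$. By the Paley–Wiener theorem, every member of $\mathcal B_P$ has the last form in (8), with $\phi(s)=\pi^{-1}\int_{\mathbb R}Q\cos\Omega s\,d\Omega$. On this class define

$$\mathcal L(Q)=\phi(0)+\int_0^P\phi(s)\sinh s\,ds,\qquad\text{so that}\qquad \pi|\mathcal L(Q)|\le\cosh P\,\|Q\|_1.\tag{9}$$

Because $\cosh s-q\cosh(P-s)=\frac12(1-q^2)e^s$, every square wave obeys the sum rule

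$$\mathcal L(Q)=\int_0^Pz(s)\cosh s\,ds=\tfrac12(1-q^2)\,Y(P)=0.\tag{10}$$

Let $a_*=1.19967\ldots$ solve $a_*\tanh a_*=1$, and let $c_*=\pi/(2a_*)$. Above this speed, the sum rule forces $Q$ to take negative values, by the following inequality (Appendix B).

**Lemma 3.** *Let $\eta=1-P/(2a_*)>0$. Every nonnegative $Q\in\mathcal B_P$ satisfies $\pi\mathcal L(Q)\ge\eta\|Q\|_1$.*

Conversely, the absence of unstable eigenvalues forces $Q$ to be almost nonnegative. To see this, consider the entire function
$$F(\lambda)=e^{\lambda(P-d)/2}\Big[p(\lambda)\frac{e^{\lambda d}-1}{\lambda}+\hat y(\lambda)\Big].$$
If the wave is not unstable, then by (7), $F$ has no zeros in $\operatorname{Re}\lambda>0$. As $x\to+\infty$, we have $F(x)\sim e^{x(P+d)/2}/x$ and $F(-x)=O(e^{x(P+d)/2})$.

We use a theorem of Hermite–Biehler type [5, Sec. 7.8]. If an entire function $F$ of exponential type has no zeros in $\operatorname{Re}\lambda>0$, and
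$$\limsup_{x\to\infty}x^{-1}\log|F(-x)|\le\limsup_{x\to\infty}x^{-1}\log|F(x)|,$$
then $|F(-\bar\lambda)|\le|F(\lambda)|$ in that half-plane. It follows that $\operatorname{Re}(F'\bar F)\ge0$ on the imaginary axis. At $\lambda=i\Omega_k$ with $k\ne0$, this reads

$$d\,Q(\Omega_k)\ge\frac{d-P}{2}|\hat y|^2-\operatorname{Re}\big(\hat y'\,\overline{\hat y}\big).\tag{11}$$

Appendix C combines (10), (11) and Lemma 3 into a bound that is uniform over all kernels.

### B. Stabilizing a wave

For the constructions we use the normalized conjugate Poisson kernel
$$H_\varepsilon(x)=\frac1{\log(1/\varepsilon)}\sum_{n\ge1}e^{-n\varepsilon}\sin nx.$$
As $\varepsilon\to0$, adding a translate of $H_\varepsilon$ to $w$ changes $U$ by a uniformly vanishing amount. A correctly placed translate nevertheless changes $\Gamma$ by an amount of order one. We can therefore alter the stability of a wave while barely altering its shape. Define

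$$\Pi_\varepsilon^{c,\alpha}(x)=\gamma_0H_\varepsilon(x-cd)+\gamma_+H_\varepsilon(x-cd-2\alpha)+\gamma_-H_\varepsilon(x-cd+2\alpha).\tag{12}$$

Call $\rho_\varepsilon$ *negligible* for $(c,\alpha)$ if it is the sum of two parts. One tends to zero in $L^1$. The other is a fixed finite linear combination of translates of $H_\varepsilon$, whose centers may vary but stay away from $cd$ and $cd\pm2\alpha$.

**Lemma 4.** *Let $(c,\alpha)$ be a wave of $w$. Suppose that $\ell_++\ell_->0$, that $\ell_+=\ell_-$ if $\alpha=\pi/2$, and that*
$$\inf_{k\ne0}\operatorname{Re}B(i\Omega_k)>0.\tag{13}$$
*Then there are coefficients $\gamma_0,\gamma_\pm$ with the following property. Let $(c_\varepsilon,\alpha_\varepsilon)\to(c,\alpha)$ solve the threshold equations for $w+\Pi_\varepsilon^{c_\varepsilon,\alpha_\varepsilon}+\rho_\varepsilon$, where $\rho_\varepsilon$ is negligible and $\alpha_\varepsilon=\pi/2$ if $\alpha=\pi/2$. Then $(c_\varepsilon,\alpha_\varepsilon)$ is a stable wave for small $\varepsilon$. Another choice of coefficients makes it an unstable wave with $\mathcal E'(0)\ne0$.*

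The proof is in Appendix D. Appendix E supplies explicit square waves that satisfy (13) up to $c_*$ and slightly beyond.

### C. The speed limit

Appendices C and E give the two halves of our first result.

**Theorem 1.** *There are absolute constants $C,C'>0$ such that the following hold for every $d>0$.*

*(a) For every kernel and bias, a square wave that is not unstable satisfies*
$$|c|\,(|c|-c_*)\le \frac{C}{d^2}\qquad\text{and}\qquad |c|<\max\Big\{\pi+\frac{2\pi}d,\ \frac{4\pi}d\Big\}.$$

*(b) If $0<|c|\le c_*+C'/(1+d)^2$, some bounded kernel of mean zero has a stable square wave of speed $c$ at $h=0$.*

The supremum of stable square-wave speeds is therefore $c_*+\Theta(d^{-2})$ as $d\to\infty$.

## V. Robustness of the Speed Limit

### A. Stimulus variations

A square wave weights its two edges equally. Any other width allows $\ell_+$ and $\ell_-$ to have opposite signs, and this freedom removes the limit.

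**Theorem 2.** *Fix $d,c_s,\delta>0$ and a finite set $I\subset\mathbb Z$ with $c_k\neq0$ for $k\in I$. Label each $k\in I$ as stable or unstable. Then there are a finite union of arcs $S$ and a bias $h>0$ such that the learned kernel $w^S$ has, for every $k\in I$, a wave of the prescribed type with*
$$|c-c_k|<\delta,\qquad|\alpha-\pi/2|<\delta,\qquad h<\delta\max U.$$

*Proof.* Start from $w=\sin(x-c_sd)$ and a small $h>0$. By (4), there are waves $(c_k,\alpha_k)$ with
$$2\alpha_k=\pi-\zeta_k,\qquad \zeta_k=\arcsin\big(h\sqrt{1+c_k^2}\big).$$
They satisfy the three inequalities when $h$ is small. The difference and the sum of $U(\alpha)$ and $U(-\alpha)$ are
$$\frac{4\sin^2\alpha\,\cos\vartheta(c)}{\sqrt{1+c^2}}\qquad\text{and}\qquad\frac{2\sin2\alpha\,\sin\vartheta(c)}{\sqrt{1+c^2}}.$$
Since $\vartheta'>0$ and $\cos2\alpha_k\ne0$, the threshold equations have a nonsingular Jacobian at each of these waves.

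*Edge weights.* For each wave, $\cos\alpha\ne0$, so we can choose $\ell$ with $(\ell_++\ell_-)\sin\alpha=1$ and $(\ell_+-\ell_-)\cos\alpha=c/2$. Up to a positive factor, (6) gives

$$B(\lambda)=\frac{\lambda(1+\lambda+c^2/2)}{(1+\lambda)^2+c^2},\qquad\operatorname{Re}B(i\Omega)=\frac{\Omega^2(\Omega^2+1)}{|(1+i\Omega)^2+c^2|^2}.\tag{14}$$

Thus (13) holds at every speed. For each $k$, fix the coefficients that Lemma 4 provides for its label.

*Separation of centers.* Use the coordinate $x'=x-c_sd$. Modulo $2\pi$, the centers in (12) are
$$e_k=\pi/2-\arctan c_k\in(0,\pi)\qquad\text{and}\qquad e_k+\pi\pm\zeta_k\in(\pi,2\pi).$$
For small $h$, these $3|I|$ points are distinct. No two of them sum to zero modulo $2\pi$. This is clear for points in the same open half of the ring. Otherwise the sum is $e_j+e_k+\pi\pm\zeta_k$, where the first three terms are fixed and $\zeta_k$ is nonzero and tends to zero with $h$. Fix such an $h$.

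*Learnability.* Add the terms (12) for all $k\in I$ to $w$, completing each $\gamma H_\varepsilon(x'-x_0)$ to
$$\gamma H_\varepsilon(x'-x_0)+\gamma H_\varepsilon(x'+x_0)+2|\gamma|H_\varepsilon(x').$$
This is a sine series in $x'$ whose coefficients are positive multiples of $|\gamma|+\gamma\cos nx_0\ge0$. The total kernel therefore has the form required by Lemma 1. By the separation of centers, all added terms other than its own three are negligible for wave $k$.

*Existence.* Let $\mathbf z$ collect the speeds and half-widths, ranging over a small closed ball around $(c_k,\alpha_k)_{k\in I}$. Place the centers according to $\mathbf z$. The threshold equations take the form $\Psi(\mathbf z)+E_\varepsilon(\mathbf z)=0$. Here $\Psi$ is a local diffeomorphism vanishing at the center of the ball, and $E_\varepsilon$ is continuous and tends to zero uniformly by (D3). Brouwer's theorem gives a fixed point of $\mathbf z\mapsto\Psi^{-1}(-E_\varepsilon(\mathbf z))$, and this point tends to the center as $\varepsilon\to0$.

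By Lemma 4, all the waves have their prescribed types for some small $\varepsilon$. Lemmas 1 and 2 transfer them to a positive multiple of some $w^S$. Rescaling $h$ completes the proof. ∎

A version of this argument also applies at zero bias. With $\alpha=\pi/2$ and $\ell_\pm=1/2$, the last numerator in (14) becomes $\Omega^2(\Omega^2+1-c^2)$. For kernels of mean zero, the two threshold equations coincide, so $c$ is the only unknown. The same proof then gives a learned stable square wave near any one mode with $0<c_k^2<1+(2\pi/d)^2$.

### B. Generalization to arbitrary bump widths

Fast stable waves need fine spatial structure, however they are constructed (Appendix F).

**Theorem 3.** *Let $d\ge1$ and $N\ge1$, and suppose that $|w_n|\le(N/|n|)\max_j|w_j|$ for all $n\ne0$. Then every wave that is not unstable, of any width and at any bias, satisfies*
$$|c|\le C\log(2N).$$
*This covers trigonometric polynomials of degree at most $N$. For a kernel learned from $J$ arcs, it gives $|c|\le C\log\big(J(2+1/c_s)\big)$.*

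## VI. Discussion

At long delays, a stable square wave needs asymptotically at least $4a_*\tau_r\approx4.80\,\tau_r$ per lap, and suitable kernels approach this time. The one-mode criterion of [2] corresponds to about $8.89\,\tau_r$. Once a weak bias is allowed, speed no longer orders the modes by stability. A network trained only in the forward direction can have an unstable slowest forward mode and a stable reverse mode that is as fast as we wish.

### A. Relation to previous work

The model, the learned kernel and the one-mode criterion are due to Reich *et al.* [2]. The edge linearization goes back to Amari [3] and to Coombes and Owen [4]. Parks and Kilpatrick [6] obtained discrete wave speeds and an Evans function for two delay-coupled rings, with explicit results for cosine kernels. Their model also has undelayed coupling, which our upper bounds do not cover. Omel'chenko and Laing [7] followed branches of waves in delayed next-generation fields. These studies analyze given kernels. We know of no earlier optimization of the stable speed over all kernels.

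The restriction of stable frequencies to a band at long delay is the Eckhaus phenomenon described by Wolfrum and Yanchuk [8]. Some delayed relay systems have only slow stable oscillations [9], while others have many coexisting stable rhythms [10]. The method of Lemma 3, which factors a nonnegative band-limited function and solves an eigenvalue problem, is classical [11]. It is used, for example, to optimize test functions in number theory [12]. What we add is the sum rule (10), its combination with (11) uniformly in the kernel, the stabilizing construction and the logarithmic bound.

### B. Biophysical relevance and limitations

For $\tau_d\ge2\tau_r$, the explicit bound in Theorem 1 reads $|v|<T/(2\tau_r)+T/\tau_d$. At the default parameters of [2], no kernel supports stable square-wave replay at $15.75$ times the stimulus speed or more. We have not optimized this bound or the constants $C$ and $C'$.

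Theorem 2 shows that the learning rule alone does not make faster replay less stable. Theorem 3 shows what remains of that prediction. The number $J$ counts the intervals in which a cell is driven during one stimulus cycle, and for fixed $T/\tau_r$ and $\tau_d\ge\tau_r$ it must grow exponentially with the stable speed.

As in the analysis of [2], stability here is spectral. We do not estimate basins of attraction or tolerance to noise, and we assume a Heaviside response and a single delay. The kernels of Theorem 1(b) are not claimed to be learnable. For learned kernels at zero bias, our results place the long-delay limit for square waves between $1$ and $c_*$. Its exact value remains open, as does the sharpness of the logarithm in Theorem 3.

## Appendix A: Persistence of waves

Let $\Psi(c,\alpha)=(h-U(\alpha),\,U(-\alpha)-h)^\top$ and $\Delta(\lambda)=D-e^{-\lambda d}\Gamma(\lambda)$. Differentiating $U(\alpha)=\int_0^{2\alpha}G_0$ and $U(-\alpha)=\int_{-2\alpha}^0G_0$ gives
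$$\partial_c\Psi=\Delta'(0)\mathbf 1,\qquad\partial_\alpha\Psi=\Delta(0)(1,-1)^\top.$$
Both are continuous in $(w,c,\alpha)$. Since $\Delta(0)\mathbf 1=0$, the Jacobian determinant is $-2D_+D_-\mathcal E'(0)\ne0$. The implicit function theorem continues the solution. The profile $U$ varies continuously in $C^1$, so the solution remains a wave. The Evans function varies uniformly on $\operatorname{Re}\lambda\ge-1/2$ and tends to $1$ at infinity. Rouché's theorem now proves Lemma 2. ∎

## Appendix B: Derivation of the extremal inequality

Let $a=P/2<a_*$. The even extension of $\phi$ is continuous, positive definite and supported in $[-P,P]$. By the Boas–Kac theorem [11], any such function has the form $\phi(s)=\int u(t+s)\overline{u(t)}\,dt$ with $u\in L^2(-a,a)$. Hence
$$\mathcal L(Q)=\|u\|^2+\langle\mathsf Tu,u\rangle,\qquad(\mathsf Tu)(s)=\tfrac12\int_{-a}^a\sinh|s-t|\,u(t)\,dt,$$
and $\pi\|u\|^2=\|Q\|_1$. The operator $\mathsf T$ is compact and self-adjoint, and it commutes with reflection. It suffices to show that $1-\mu\ge\eta$ whenever $\mathsf Tu=-\mu u$ with $\mu>0$ and $u\neq0$ even or odd.

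Since $(\mathsf Tu)''=\mathsf Tu+u$, we have $u''=(1-1/\mu)u$. For $s\ge a$, the integral defining $\mathsf Tu$ is a multiple of $\sinh s$ if $u$ is even, and of $\cosh s$ if $u$ is odd. Therefore
$$u'(a)=u(a)\coth a\quad(\text{even}),\qquad u'(a)=u(a)\tanh a\quad(\text{odd}).$$

If $\mu\ge1$, the even solution has $u'(a)/u(a)<1$, and the odd solution has $u'(a)/u(a)\ge1/a>\tanh a$. Both are excluded. Thus $1/\mu=1+\theta^2/a^2$ with $\theta>0$, and $u$ is a multiple of $\cos(\theta s/a)$ or $\sin(\theta s/a)$.

If $\theta<\pi/2$, only the odd case is possible, and
$$1-\theta^2/2\le\theta\cot\theta=a\tanh a\le a/a_*=1-\eta.$$
So $\theta^2\ge2\eta$, which also holds if $\theta\ge\pi/2$. Finally, $a^2\le2(1-\eta)$, and hence $1-\mu=\theta^2/(a^2+\theta^2)\ge\eta$. ∎

## Appendix C: Derivation of the upper bounds

**The sharp bound.** Let $c>c_*$, so that $\eta=1-c_*/c>0$. Since $P=\pi/c$, the first inequality of Theorem 1(a) is equivalent to $\eta\le C(P/d)^2$. This is trivial unless $P/d\le1/(4\pi)$, which we now assume. We use Bernstein's inequality $\|f'\|_1\le P\|f\|_1$ for integrable $f$ of exponential type at most $P$ [5, Ch. 11]. Norms of $y$ are taken in $L^2(0,P)$.

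Put $y_1(s)=(P/2-s)y(s)$, so that $\hat y_1=\hat y'+P\hat y/2$ and $\|y_1\|\le P\|y\|/2$. By (11), at $\lambda=i\Omega_k$ with $k\ne0$,

$$Q(\Omega_k)\ge\tfrac12|\hat y|^2-d^{-1}|\hat y||\hat y_1|\ge\tfrac14|\hat y|^2-d^{-2}|\hat y_1|^2.\tag{C1}$$

We sum over $k\neq0$, using Parseval's identity on $(0,d)$ and $|\hat y(0)|^2\le P\|y\|^2$:
$$\tfrac14\Big(d-P-\frac{P^2}d\Big)\|y\|^2\le\sum_{k\ne0}Q(\Omega_k)\le\frac d{2\pi}\|Q\|_1+\|Q'\|_1.$$
Thus $\|y\|^2\le C\|Q\|_1$. In particular $Q\not\equiv0$.

Let $I_j$ be the interval of length $1/P$ centered at $j/P$, and let $\tilde I_j$ be the concentric interval three times as long. Define
$$m_j=\sup_{\Omega\in\tilde I_j}|\hat y_1(i\Omega)|^2+2\pi^2\sup_{\tilde I_j}|Q''|.$$
Every point of $I_j$ lies between two nonzero $\Omega_k$ that are at most $4\pi/d\le1/P$ apart. Linear interpolation and (C1) give $Q\ge-m_j/d^2$ on $I_j$.

For integrable $f$ of type at most $P$,
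$$\sum_j\sup_{\tilde I_j}|f|\le P\|f\|_1+3\|f'\|_1\le4P\|f\|_1.$$
Applying this to $|\hat y_1(i\Omega)|^2$ and $Q''$ gives $\sum_jm_j\le CP^3\|Q\|_1$. With $\operatorname{sinc}x=\sin x/x$, the function
$$Q_1(\Omega)=\frac2{d^2}\sum_jm_j\operatorname{sinc}^2\Big(\frac{P\Omega-j}2\Big)$$
belongs to $\mathcal B_P$. It satisfies $Q+Q_1\ge0$ and $\|Q_1\|_1\le C(P/d)^2\|Q\|_1$. Lemma 3, (10) and (9) now yield
$$\eta\big(\|Q\|_1-\|Q_1\|_1\big)\le\pi\mathcal L(Q+Q_1)=\pi\mathcal L(Q_1)\le\cosh(2a_*)\|Q_1\|_1.$$
Hence $\eta\le C(P/d)^2$.

**The explicit bound.** Suppose that $c\ge\max\{\pi+2\pi/d,\,4\pi/d\}$, and put $\Omega=\Omega_1$. Then $\Omega P\le\pi/2$ and $P(1+2/d)\le1$.

We have $\hat y=(1+\lambda)\hat m$ with $m=e^{-s}Y\ge0$ on $[0,P]$. At $\lambda=i\Omega$,
$$\operatorname{Re}(\hat m'\overline{\hat m})=-\iint s\,m(s)m(t)\cos\Omega(s-t)\,ds\,dt\le0.$$
Therefore $\operatorname{Re}(\hat y'\overline{\hat y})\le|\hat y|^2/(1+\Omega^2)\le d|\hat y|^2/(4\pi)$. Since $P\le d/4$, Eq. (11) gives $Q(\Omega)\ge0$.

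On the other hand, (8) gives $\Omega Q(\Omega)=-\int_0^PY\chi'$, where $\chi=e^{-s}[\sin\Omega s-q\sin\Omega(P-s)]$. The function $e^s\chi'$ is a sinusoid of frequency $\Omega$. It is positive at $s=0$, and at $s=P$ it equals
$$\Omega(\cos\Omega P+q)-\sin\Omega P>\Omega(2-2P-4P/d)\ge0.$$
The interval is shorter than half a period, so $\chi'>0$ throughout. Then $Q(\Omega)<0$, a contradiction. ∎

## Appendix D: Derivation of the stabilization lemma

**Adding a constant matrix.** For a matrix $A$ with positive row sums, put $D_A=\operatorname{diag}(A\mathbf 1)$. Let $\mathcal E_A$ be (5) with $M$ replaced by $M_A=(D+D_A)^{-1}(\Gamma+A)$. It still vanishes at $0$. Choose
$$A=\kappa^{-1}A_0,\qquad A_0=\begin{pmatrix}a_0&\ell_-\\\ell_+&a_0\end{pmatrix}.$$
For large $a_0$, the matrix $D_{A_0}^{-1}A_0$ has the eigenvalues $1$ and $1-(\ell_++\ell_-)/a_0+O(a_0^{-2})\in(0,1)$. Also $\ell^\top(D_{A_0}-A_0)=0$ and $\ell^\top D_{A_0}\mathbf 1>0$. Fix such an $a_0$.

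For small $\kappa>0$, one eigenvalue of $M_A(\lambda)$ stays strictly inside the unit disk. By first-order perturbation theory, the other is
$$\mu(\lambda)=1-\kappa\,\frac{B(\lambda)}{\ell^\top D_{A_0}\mathbf 1}+O(\kappa^2),$$
uniformly on $\operatorname{Re}\lambda\ge-1/2$. A zero of $\mathcal E_A$ with $\operatorname{Re}\lambda\ge0$ solves $e^{\lambda d}=\mu(\lambda)$, so $\lambda=i\Omega_k+O(\kappa)$ for some $k$.

If $k\ne0$, then (13) and the boundedness of $B'$ on $\operatorname{Re}\lambda\ge0$ give $|\mu(\lambda)|<1$, which is impossible. Near $0$, Rouché's theorem gives exactly one zero. So the only zero in the closed right half-plane is a simple zero at $0$. Letting $\lambda=i\Omega_k\to\infty$ shows also that $(D+D_A)^{-1}A$ has spectral radius less than $1$.

For the unstable case, give $A_0$ diagonal entries $2$ and off-diagonal entries $-1$. As $\kappa\to0$, $\mathcal E_A$ tends to $(1-e^{-\lambda d})(1-3e^{-\lambda d})$. For small $\kappa$, it has a simple zero at $0$ and a zero with positive real part. In either case, fix $\kappa$.

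**Estimates for $H_\varepsilon$.** Let $L=\log(1/\varepsilon)$ and $R_\lambda(x)=c\int_0^\infty e^{-(1+\lambda)s}H_\varepsilon(x+cs)\,ds$. The following hold uniformly for $\operatorname{Re}\lambda\ge-1/2$ and $c$ in a compact subset of $\mathbb R\setminus\{0\}$:

$$R_\lambda(x)=O(1/L)\quad\text{for $x$ bounded away from }2\pi\mathbb Z,\tag{D1}$$
$$R_\lambda(0)=t_\varepsilon(\lambda)+O(1/L),\qquad t_\varepsilon(\lambda)=\frac1L\log^+\frac1{\varepsilon(1+|\lambda|)}\in[0,1],\tag{D2}$$
$$R_0\ge-O(1/L),\qquad\|R_0\|_1=O(1/L).\tag{D3}$$

For (D3), insert $c/(1-inc)=i/n+O(n^{-2})$ into (3). This gives $LR_0(x)=-\log|1-e^{-\varepsilon+ix}|+O(1)$.

For (D1) and (D2), note that on $[-\pi,\pi]$,
$$LH_\varepsilon(x)=\operatorname{Im}\frac1{e^{\varepsilon-ix}-1}=\frac{x}{x^2+\varepsilon^2}+O(1).$$
Surround each time $s_j$ at which $x+cs_j\in2\pi\mathbb Z$ by a window of small fixed radius $\delta$. Outside these windows, $cLH_\varepsilon(x+cs)$ is bounded. Inside, it equals $f(s-s_j)+O(1)$ with $f(s)=s/(s^2+\varepsilon^2/c^2)$. The function $f$ is odd, satisfies $|f(s)|\le1/|s|$, and is unimodal for $s>0$.

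Put $\delta'=\min(\delta,1/|1+\lambda|)$. Each window with $s_j>0$ contributes $O(e^{-s_j/2})$ to $LR_\lambda$. This follows from oddness on $|s-s_j|\le\delta'$, and from integration by parts on the rest, where the supremum and variation of $f$ are $O(|1+\lambda|)$. Summing proves (D1). If $x=0$, there is also a half-window at $s=0$. It contributes $\int_0^{\delta'}f+O(1)=Lt_\varepsilon(\lambda)+O(1)$, which proves (D2).

**The perturbed wave.** Set $\gamma_0=cA_{11}$, $\gamma_+=-cA_{12}$ and $\gamma_-=-cA_{21}$. If $\alpha=\pi/2$, the last two centers coincide and $A$ is symmetric, and we take $\gamma_-=0$ instead.

By (D3), the new profile $U_\varepsilon$ tends uniformly to $U$. By (D1), for $x$ in a fixed neighborhood of $0$,
$$\mp U_\varepsilon'(\pm\alpha_\varepsilon+x)=\mp U'(\pm\alpha+x)+(c/c_\varepsilon)(A\mathbf 1)_\pm R_0(x)+o(1).$$
This is positive by (D3). Since the threshold equations hold, $(c_\varepsilon,\alpha_\varepsilon)$ is a wave. By (D1) and (D2), its matrix is
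$$M_\varepsilon(\lambda)=(D+D_A)^{-1}\big(\Gamma(\lambda)+t_\varepsilon(\lambda)A\big)+o(1),$$
uniformly on $\operatorname{Re}\lambda\ge-1/2$.

On bounded sets $t_\varepsilon\to1$, so the Evans functions converge there to $\mathcal E_A$. Hurwitz's theorem settles the unstable case and the simplicity of the zero at $0$. In the stable case, it excludes other zeros from every fixed closed right half-disk. Outside a sufficiently large half-disk, $\Gamma$ is small and $t_\varepsilon\in[0,1]$, so $M_\varepsilon$ has spectral radius less than $1$ for all small $\varepsilon$. There are no zeros there either. ∎

## Appendix E: Square waves that attain the limit

We reverse the steps of Sec. IV A, with $P=2a=\pi/c$.

**The profile.** Let $\phi_1\ge0$ be the autocorrelation of $(a^2-s^2)/2$ on $[-a,a]$. It is a polynomial on $[0,P]$, and
$$V(\Omega):=\int_0^P\phi_1\cos\Omega s\,ds=\frac{2(\sin\Omega a-\Omega a\cos\Omega a)^2}{\Omega^6},\qquad\mathcal L(V)>0.$$
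For $\nu\ge0$, define
$$z_0(s)=a^2-\frac{s^2}2+\beta+\nu\phi_1'(s),\qquad\beta=(a-\tanh a)(a-\coth a)+\frac{\nu\mathcal L(V)}{\sinh P}.$$
Direct integration gives $\int_0^Pz_0\cosh s\,ds=0$ and

$$\Omega\int_0^Pz_0\sin\Omega s\,ds=\Omega^2(\Omega^2-\nu)V(\Omega)+2\beta\sin^2\Omega a.\tag{E1}$$

If $c<c_*$, take $\nu=0$. Then $\beta>0$. If $c_*\le c\le c_*+C'/(1+d)^2$, take $\nu=\nu_0/(1+d)^2$ with a small absolute constant $\nu_0\le1$. The first term of $\beta$ is $O(c-c_*)$, so again $\beta>0$ if $C'$ is small compared with $\nu_0$.

In both cases $\nu<\Omega_1^2$. For $|\Omega|\ge\Omega_1$, the two terms in (E1) are nonnegative and have no common zero. Their sum is $2a^2\cos^2\Omega a+2\beta\sin^2\Omega a+o(1)$ at infinity. Hence (E1) has a positive lower bound on $|\Omega|\ge\Omega_1$.

Put $y_0(s)=z_0(s)+qz_0(P-s)$ and $j_0=-y_0(P)-qy_0(0)$. For $\nu=0$ and $a\ge a_*$,
$$y_0''<0,\qquad y_0(0)=(1-q)a^2+(1+q)\beta>0,\qquad j_0=(1+q)^2(a^2\tanh^2a-\beta)>0.$$
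The last inequality uses $\beta\le(a-\tanh a)^2$ and $a-\tanh a<a\tanh a$, which is equivalent to $2a<e^{2a}-1$. By continuity at $(a,\nu)=(a_*,0)$, the three strict inequalities also hold in the second case if $\nu_0$ is small.

**Matching the ends.** Let $\chi(s)=\max(1-s/\delta,0)$, and put
$$z=z_0+\beta'+j\chi,\qquad y(s)=z(s)+qz(P-s).$$
Choose $\beta'$ and $j$ to solve
$$\beta'\sinh P+j\int_0^P\chi\cosh s\,ds=0,\qquad(1+q)^2\beta'+2qj=j_0.$$
These equations say that $\int_0^Pz\cosh s\,ds=0$ and $y(P)=-qy(0)$. As $\delta\to0$, we have $\beta'\to0$ and $j\to j_0/(2q)>0$. Since $\Omega\int\chi\sin\Omega s\,ds\ge0$, the positive lower bound for (E1) survives the replacement of $z_0$ by $z$.

For small $\delta$, the function $y$ is positive on $[0,\delta]$, negative on $[P-\delta,P]$ and strictly concave between them. It therefore changes sign once. Also $y(s)-qy(P-s)=(1-q^2)z(s)$. By the identity in (10), the function $Y(s)=\int_0^se^ty(t)\,dt$ vanishes at $P$, and so it is positive on $(0,P)$. Its extension by $Y(s+P)=-Y(s)$ is $C^1$.

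**The kernel.** Define $K(cs)=-\frac12e^sy'(s)$ on $(0,P)$, and extend by $K(x+\pi)=-K(x)$. This kernel is bounded and has mean zero. Equation (3) gives $G_0(cs)=Y'(s)/2$ and $U(\pi/2+cs)=-cY(s)$. We thus have a square wave at $h=0$, and it satisfies (13) by (8).

Now add $\Pi_\varepsilon^{c,\pi/2}$. By (D3), a first harmonic of size $o(1)$ restores $U(\pi/2)=0$. The total kernel has mean zero, so $U(-\pi/2)=0$ as well. Lemma 4 proves Theorem 1(b). ∎

## Appendix F: Derivation of the logarithmic bound

We may assume that $c\ge20\log(2N)$. Put $m=\max_n|w_n|$ and $X=m(D_+^{-1}+D_-^{-1})$. By (3),
$$D_\pm\le\frac{2m}c\sum_{n\ne0}\frac{\min(1,N/|n|)}{|n|}\le\frac{Cm\log(2N)}c.$$
Thus $c\le CX\log(2N)$, and it suffices to bound $X$ by an absolute constant.

For $\operatorname{Re}\lambda\ge0$, arrange $|K_n|$ and $|1+\lambda-inc|^{-1}$ in decreasing order. The rearrangement inequality gives
$$|G_\lambda(x)|\le m\Big(1+\sum_{j\ge1}\frac2{jc}\min(1,2N/j)\Big)\le Cm.$$
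Hence $\|M\|\le CX$ and $\log|\mathcal E|\le\Lambda:=2\log(2+CX)$.

As $\mathcal E$ has no zeros in $\operatorname{Re}\lambda>0$, it has an analytic logarithm $f$ there, with $f\to0$ as $\operatorname{Re}\lambda\to\infty$. Define
$$Z(\lambda)=2\Lambda e^{\lambda d}\frac{f}{2\Lambda-f}.$$
Since $\operatorname{Re}f\le\Lambda$, we have $|Z|\le2\Lambda e^{d\operatorname{Re}\lambda}$. Expanding (5) gives $Z+\operatorname{tr}M=O(e^{-d\operatorname{Re}\lambda})$. So $Z$ is bounded, and the Phragmén–Lindelöf principle gives $|Z|\le2\Lambda$.

Choose $n$ with $|K_n|=m$, and an integer multiple $b\in[1/4,1/2]$ of $2\pi/c$. This is possible because $c\ge4\pi$. Let $\psi$ be the tent function of height one on $[0,2b]$, and put
$$W(\lambda)=\int\psi(s)e^{\mu s}ds=\frac{(e^{b\mu}-1)^2}{b\mu^2},\qquad\mu=\lambda+1-inc.$$
We have $\operatorname{tr}M=(X/m)G_\lambda(0)$, and $K(cs)e^{-incs}$ has period $b$. Fourier inversion therefore gives
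$$\frac1{2\pi i}\int_{\operatorname{Re}\lambda=1}W\operatorname{tr}M\,d\lambda=\frac Xm\int K(cs)e^{-incs}\psi(s)\,ds=\frac{XbK_n}m.$$
The integral of $W(Z+\operatorname{tr}M)$ along the same line vanishes, because $2b\le d$ allows us to move the line to $+\infty$. Also $\int|W|\,|d\lambda|\le C$ on that line. Hence $X\le C\Lambda\le C\log(2+CX)$, which bounds $X$.

It remains to treat a learned kernel. Replacing $S$ by its complement does not change $w^S$, so assume $0<S_0\le1/2$. The complement then contains an arc of length $\pi/J$. The tent of height one on this arc has mean $1/(4J)$ and Fourier coefficients at most $CJ/n^2$ in modulus. It is orthogonal to the indicator of $S$, so
$$\frac{S_0}{4J}\le CJ\sum_{n\ge1}\frac{|S_n|}{n^2},\qquad\text{and hence}\qquad\max_{n\ge1}\frac{|S_n|^2}n\ge\frac{S_0^2}{CJ^4}.$$
The largest coefficient in (2) is therefore at least $S_0^2/[CJ^4(1+c_s^2)]$, while the $n$th is at most $S_0^2/(nc_s^2)$. The hypothesis of Theorem 3 holds with $N=CJ^4(1+c_s^{-2})$. ∎
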